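# Vehicle Routing with a Single Synchronized Visit: Lower Bounds on Optimality Cuts and Formulation Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the time-indexed model of Hashemi Doulabi, Pesant, and Rousseau for vehicle routing with synchronized visits can be compressed. We consider its relaxed recourse function on the convex hull of the feasible routings, with one scenario, waiting costs, fixed departure slots, and a horizon of $T$ slots. For a fixed number of customers and no synchronized visit, we prove that $(\log T)^{O(1)}$ optimality cuts describe this function exactly. With a single synchronized visit, the worst-case number is $2^{\Theta(T)}$. On the same instances, every linear formulation that reproduces the function within any finite factor needs $\Omega(T)$ inequalities, so the time-indexed model has optimal size up to a constant factor. A polynomial lower bound on the number of cuts remains when an additive error of $T^{1-\delta}$ is allowed, for any fixed $\delta>0$. Finally, with one synchronized visit and times encoded in binary, finding the strongest cut at an integer routing for a given core point is EXPTIME-hard.

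**Keywords:** vehicle routing with synchronized visits • L-shaped algorithm • time-indexed formulation • extended formulation

## 1. Introduction

In the vehicle routing problem with synchronized visits (VRPS), some customers must be served by vehicles of different types at the same time. The problem arises in home healthcare and many other settings (Bredström and Rönnqvist 2008, Drexl 2012). Dohn, Rasmussen, and Larsen (2011) modeled such dependencies with time-indexed variables, and exact methods remain under active development (van Montfort, Leitner, and Paradiso 2026).

Hashemi Doulabi, Pesant, and Rousseau (2020), hereafter HPR, introduced VRPS with stochastic times. Their second stage avoids big-M constraints by using a variable for every arc and time slot. They showed that these variables may be continuous and applied the L-shaped algorithm, with formulas for an optimal dual solution at integer routings. Their work suggests three improvements. One could replace the large second stage by a short list of cuts, or by a smaller linear program with the same bound. One could also seek formulas for the strongest cut in the sense of Magnanti and Wong (1981); Pearce and Forbes (2017) obtained Pareto-optimal cuts analytically for a location problem. We prove worst-case limits on all three.

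One related group of papers constructs linear programs whose projections have exponentially many edges (Carstensen 1983, Ben-Tal and Nemirovski 2001). In these examples, the network or the list of constraints grows with the exponent. We borrow one such device, the sawtooth interpolation of a parabola (Yarotsky 2017; Beach, Hildebrand, and Huchette 2022). The idea of encoding linear equations by coupled flows goes back to Itai (1978).

In another group of papers, the difficulty comes from repetition over time. Periodic versions of many problems are PSPACE-hard (Orlin 1985, Marathe et al. 1998), and multicommodity flows over time are NP-hard (Hall, Hippler, and Skutella 2007). Closest in spirit to our work, Kamiyama (2026) proved that bounded-cost dynamic flow is PP-hard in a fixed graph. These flow problems have a capacity on each arc at each time, whereas the routing model prescribes only the total flow of an arc.

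We know of no earlier lower bound on the number of cuts or the formulation size needed for the relaxation of HPR. In the setting of Section 2, our contributions are as follows.

- For a fixed number of customers, one synchronized visit raises the worst-case number of optimality cuts from polylogarithmic in $T$ to $2^{\Theta(T)}$. The main step makes a single customer enforce an arbitrary system of linear recurrences.
- With $m$ synchronized visits, $O(m)$ arcs, and large $T$, the worst-case number of cuts is $2^{\Theta(mT)}$ and the worst-case formulation size is $\Theta(mT)$.
- With one synchronized visit, $T^{\Omega(1)}$ cuts can be necessary even for additive error $T^{1-\delta}$. For binary-encoded times, Magnanti–Wong cut selection is EXPTIME-hard.

Section 2 defines the model, and Section 3 treats the case without synchronization. Section 4 gives the construction, which Sections 5 and 6 apply. Section 7 concludes. Theorem 2 is proved in the text, and the other proofs are in the appendix.

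## 2. Problem Definition and Second-Stage Model

We consider one scenario and the slots $0,\dots,T$. Index $0$ also denotes the depot. Table 1 lists the notation. All time data are integers in $[0,T]$, service times are positive, and all arcs to and from the depot are allowed. We write $[\cdot]$ for an indicator.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $g_{rij}$ | Service time at $i$ plus travel time to $j$ for type $r$; the depot has no service time |
| $e_j$ | Earliest start at customer $j$, with $e_0=0$ |
| $d_j$ | Departure slot of a vehicle whose first customer is $j$ |
| $x_{rij}$ | First-stage value of arc $(i,j)$ for type $r$ |
| $u_{rijt}$ | Type $r$ flow that starts at $i$ in slot $t$ and continues to $j$; defined for $e_i\le t\le T-g_{rij}$ |
| $v_{jt}$ | Fraction of the service to $j$ that starts in slot $t$ |
| $q_{rjt}$ | Type $r$ flow waiting at $j$ in slot $t$, with $q_{rj,-1}=0$ |

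An *inner arc* joins two customers. Each customer has inflow and outflow one for each type that it requires, so the vector $w$ of inner arc values determines $x$. A routing is *feasible* if it can be scheduled with all vehicles back by slot $T$. Let $W$ be the convex hull of the vectors $w$ of feasible routings.

The relaxed recourse function is

$$Q(w)=\min_{u,v,q\ge0}\ \sum_{r,j,t}q_{rjt}$$

subject to the following constraints, for every allowed arc, every slot, and every type required by $j$:

$$\sum_t u_{rijt}=x_{rij},\qquad u_{r0jt}=x_{r0j}\,[t=d_j],\tag{1}$$

$$\sum_k u_{rjkt}=v_{jt},\tag{2}$$

$$q_{rjt}=q_{rj,t-1}+\sum_i u_{rij,\,t-g_{rij}}-v_{jt}.\tag{3}$$

This is subproblem $(\mathrm{SP}_\omega)$ of HPR with unit waiting costs and no delay or overtime costs. Constraints (1) and (2) are their (11), (15), and (13), and $q$ is the slack of their no overlap constraint (23). The two objectives differ only by the linear term that HPR move to the master problem. We fix the departure slots so that the dimension of the first stage does not grow with $T$. Lower bounds for this restriction also apply when departures are free.

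For each type, (1)–(3) define a flow in an acyclic time-expanded network. A solution therefore decomposes into positively weighted *timed walks* from the depot to the depot, which may revisit customers. The objective is their weighted waiting time. The types interact only through (2): in each slot, they start a synchronized customer with equal weight.

An *optimality cut* is any affine function $\ell$ with $\ell\le Q$ on $W$. A family of cuts is *exact* if its maximum equals $Q$ on $W$. A *formulation* of a function $F$ is a linear system in $w$, $\theta$, and auxiliary continuous variables whose least feasible $\theta$ is $F(w)$ for every $w\in W$. Its *size* is its number of inequalities.

A polyhedron with $I$ inequalities has at most $2^I$ nonempty faces, and so does each of its projections (see Goemans 2015). With $|\mathcal A|$ arcs, counted once per type, model (1)–(3) has size $O(|\mathcal A|T)$. Hence an exact family of $2^{O(|\mathcal A|T)}$ cuts always exists.

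## 3. Routing Without Synchronized Visits

Without synchronization, far fewer cuts suffice.

**Theorem 1.** *For every $n$, there is a constant $C_n$ such that every instance with $n$ customers, none of them synchronized, has an exact family of at most $(2+\log_2T)^{C_n}$ cuts.*

The reason is that a walk then matters only through its arc counts and its total waiting time. In particular, the time-indexed model can be compressed exponentially in $T$.

## 4. Instances with One Synchronized Visit

### 4.1. Shift Systems

A *shift system* of length $H$ has unknown nonnegative sequences $z_1,z_2,\dots$, which vanish at negative indices. A *term* is an expression $z_j(t-a)$ with an integer *shift* $0\le a\le A$. Equation $k$ of the system has the form

$$b_k\,[t=\tau_k]+(\text{sum of left terms})=(\text{sum of right terms}),\qquad t=0,\dots,H-1,\tag{4}$$

where $0\le b_k\le1$ and $0\le\tau_k<H$. Terms may repeat, and every equation has at least one term. Let $n_{1k}$ and $n_{2k}$ count the left and right terms of equation $k$, and let $N$ count all terms.

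We first turn the system into an auxiliary network. Its *stations* $1,\dots,K$ are the $N$ terms followed by the equations, with the terms of each sequence numbered consecutively. A term has *side* 1 if it is on the left and side 2 otherwise. The network has four kinds of components, each with a type and a *volume*.

- **Links.** A term $i$ with side $r$ and shift $a$ has a type $r$ link of lag $a$ to its equation. If $i+1$ is a term of the same sequence, there is also a type $3-r$ link of lag $0$ from $i$ to $i+1$. Every link has volume $H$.
- **Entrances.** A term without an incoming type $r$ link has a type $r$ entrance with first index $0$ and volume $H$. Equation $k$ has an entrance of each type with first index $H$. Their volumes are $Hn_{2k}$ for type 1 and $Hn_{1k}+b_k$ for type 2.
- **Pulses.** Equation $k$ has a type 1 pulse with index $\tau_k$ and volume $b_k$.
- **Exits.** A station without an outgoing type $r$ link has a type $r$ exit. Its volume is the total type $r$ volume entering the station.

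Volume is thus conserved at every station for each type.

### 4.2. The Routing Instance

All stations are represented by one synchronized customer $h$, the *hub*. They are distinguished by the residue of the slot modulo a period $P$. Set

$$B=K+2,\qquad \rho_i=4(iB^{K+1}+B^i),\qquad P=4(K+1)B^{K+1}.$$

Then $0<\rho_1<\dots<\rho_K<P$. Station $i$ at index $t$ corresponds to the slot $\Theta(i,t)=Pt+\rho_i$.

Take any horizon $T\ge P(H+A+2)+\rho_K$. There are two vehicle types, travel times are zero, and the hub has service time 2. Each component receives its own customers, as listed in Table 2. They require only the type of that component. Unless the table says otherwise, $e_j=0$ and $d_j=1$, also for the hub.

**Table 2.** Customers and Inner Arcs

| Component | Customers (service time) | Inner arcs | Special data |
|---|---|---|---|
| Link from $i$ to $i'$, lag $a$ | $j\ (Pa+\rho_{i'}-\rho_i-2)$ | $h\to j\to h$ | |
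| Entrance at $i$, first index $\tau$ | $p\ (2)$, $p'\ (P-2)$ | $p\to h$, $p\rightleftarrows p'$ | $d_p=\Theta(i,\tau)-2$ |
| Pulse at $i$, index $\tau$ | $p\ (2)$ | $p\to h$ | $d_p=\Theta(i,\tau)-2$ |
| Exit at $i$ | $p\ (2)$, $p'\ (P-2)$, $o\ (T-e_o)$ | $h\to p\to o$, $p\rightleftarrows p'$ | $e_o=d_o=\Theta(i,H+A)+4$ |

A *lap* $p\to p'\to p$ takes exactly $P$ slots. Put $\gamma=(H+A)(NH+1)$ and $\varepsilon=1/(30N\gamma)$. Define $w^*$ by giving every lap arc the value $\varepsilon\gamma$ and every other inner arc $\varepsilon$ times the volume of its component. The instance does not depend on the constants $b_k$, and $w^*$ is affine in them.

**Lemma 1.** *The set $W$ contains $0$ and all unit vectors, and $Q(0)=0$. The entries of $w^*$ sum to less than one, so $w^*\in W$.*

Consequently, no valid first-stage inequality removes $w^*$.

**Lemma 2.** *If the shift system has a solution with values in $[0,1]$, then $Q(\lambda w^*)=0$ for all $\lambda\in[0,1]$.*

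**Lemma 3.** *If $Q(\lambda w^*)=0$ for some $\lambda\in(0,1]$, then the shift system has a nonnegative solution.*

Lemma 3 is the difficult direction, because a walk at the hub may take any link of its type in any slot. The arc totals force it to use the links of one path. Synchronization then forces it to use them in the correct order.

## 5. Lower Bounds on Cuts and Formulation Size

### 5.1. Exact and Multiplicative Bounds

For $(\alpha,\beta)\in[0,1]^2$, consider the shift system

$$\begin{aligned}
[t=0]+z_1(t-1)&=4z_1(t),\\
\tfrac\alpha2[t=0]+z_2(t-1)&=2z_2(t)+z_3(t),\\
\tfrac12[t=0]+z_1(t-1)&=2z_2(t)+z_2(t-1)+z_4(t),\\
\tfrac\beta4[t=H-1]+z_5(t)&=z_5(t-1)+z_2(t).
\end{aligned}\tag{5}$$

Integer coefficients stand for repeated terms, so $N=17$, $K=21$, and $A=1$. There are 29 links, 30 entrances, 4 pulses, and 13 exits. The instance therefore has 133 customers for every $H$.

Let $\varphi(\alpha)=2\alpha-\alpha^2$. Let $G_H$ be its piecewise linear interpolation at the multiples of $\Delta=2^{1-H}$.

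**Lemma 4.** *System (5) has a nonnegative solution if and only if $\beta\le G_H(\alpha)$. Every such solution has values in $[0,1]$.*

**Theorem 2.** *There are constants $c>0$ and $T_0$ with the following property. For all $m\ge1$ and $T\ge T_0$, there is an instance with two types, $133m$ customers, $O(m)$ arcs, and exactly $m$ synchronized customers such that:*

*(a) every exact family has at least $2^{cmT}$ cuts;*

*(b) for every $a\ge1$, every formulation of a function $F$ with $Q/a\le F\le aQ$ on $W$ has size at least $cmT$.*

*For $m=1$, the bound in (a) holds for every family of cuts whose maximum is at least $Q/a$ on $W$.*

**Proof.** Use system (5) with $H=\lfloor T/P\rfloor-4$, and write $w^*(\alpha,\beta)$ for the resulting point. By Lemmas 2–4, the zero set of $Q(w^*(\alpha,\beta))$ in the unit square is the polygon

$$Z=\{(\alpha,\beta):0\le\alpha\le1,\ 0\le\beta\le G_H(\alpha)\}.$$

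We use a hiding set argument in the manner of Kaibel and Weltge (2015). For $j=1,\dots,2^{H-1}$, let $\alpha_j=(j-\frac12)\Delta$ and $w^j=w^*(\alpha_j,\varphi(\alpha_j))$. We have $\varphi-G_H\le\Delta^2/4$, with equality at every $\alpha_j$. Hence $Q(w^j)>0$. For $j\ne k$ and $\bar\alpha=(\alpha_j+\alpha_k)/2$,

$$\frac{\varphi(\alpha_j)+\varphi(\alpha_k)}2=\varphi(\bar\alpha)-\frac{(\alpha_j-\alpha_k)^2}4\le G_H(\bar\alpha).$$

Hence $Q((w^j+w^k)/2)=0$, and no cut is positive at both $w^j$ and $w^k$. A family whose maximum is at least $Q/a$ therefore has at least $2^{H-1}$ cuts.

For general $m$, take $m$ disjoint copies. Then $W$ is a product, and $Q$ is the sum of the functions of the copies. On its square, each copy agrees with at least $2^{H-1}$ different affine functions on open sets. On $[0,1]^{2m}$, the sum thus agrees with at least $2^{m(H-1)}$ different affine functions on open sets. An exact family needs a separate cut for each of them.

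For (b), take a formulation of size $I$. Substitute $w^*(\alpha,\beta)$ in each copy, and add $\theta\le0$ and the $4m$ bounds on the parameters. The resulting polyhedron projects onto $Z^m$, which has at least $2^{m(H-1)}$ vertices. Counting faces gives $I+4m+1\ge m(H-1)$, so $I\ge m(H-6)$.

Because $P$ is an absolute constant, all claims hold with $c=1/(2P)$ and large $T$. ∎

By the upper bounds in Section 2, both parts are optimal up to the value of $c$. This value is tiny because 21 stations share one customer. It improves when each station has its own.

**Corollary 1.** *For every $T\ge100$, there is an instance with two types and 153 customers, 21 of them synchronized, for which every exact family has at least $2^{\lfloor T/4\rfloor-25}$ cuts.*

### 5.2. Additive Bounds

The values $Q(w^j)$ are exponentially small. A separation from Theorem 1 nevertheless remains under a large additive tolerance. For comparison, $Q=O(T)$ on $W$ when the number of customers is fixed.

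**Theorem 3.** *For every $\delta\in(0,1)$, there is $c_\delta>0$ such that the following holds for infinitely many $T$. In some instance with two types, 133 customers, and one synchronized customer, every family of cuts whose maximum is at least $Q-T^{1-\delta}$ on $W$ has at least $T^{c_\delta}$ members.*

## 6. Analysis of Cut Selection

At an integer routing, the value of $Q$ follows from one pass over the routes, but many cuts may be tight. The rule of Magnanti and Wong (1981) selects a tight cut with the largest value at a given *core point*, that is, a point in the relative interior of $W$. At the routing $w=0$, which serves every customer by direct trips, this value is

$$M(w^*)=\max\{\ell(w^*):\ \ell\text{ is an optimality cut and }\ell(0)=Q(0)\}.$$

**Theorem 4.** *Let times be encoded in binary. Given an instance with $Q(0)=0$ and a rational core point $w^*$, deciding whether $M(w^*)=0$ is EXPTIME-complete. So is deciding whether $Q(w^*)=0$. Hardness holds with two types, zero travel times, and one synchronized customer.*

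Because $\mathrm P\ne\mathrm{EXPTIME}$, neither task has an algorithm that is polynomial in the binary input length. Any extension of the dual formulas of HPR to strongest cuts or to fractional routings is subject to this limit.

## 7. Conclusion

We showed that, for a fixed number of customers, one synchronized visit changes the worst-case number of optimality cuts from polylogarithmic to exponential in the horizon. On sparse instances with long horizons and a constant fraction of synchronized visits, the model of HPR has the smallest worst-case size of any linear formulation of its bound, up to a constant factor.

The counting results concern this relaxation on all of $W$. They do not bound the iterations of an algorithm that separates only integer routings, and they do not exclude smaller formulations of a different bound. Future research could determine how few customers suffice for exponential growth, and whether the size $O(n^2T)$ is optimal on complete graphs.

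## Appendix. Proofs

### A.1. Proof of Theorem 1

We use the following result of Cook et al. (1992). If a rational polyhedron in $\mathbb R^d$ is given by $k$ inequalities, each of encoding length at most $\sigma$, then its integer hull has at most $2k^d(6d^2\sigma)^{d-1}$ vertices.

Associate with each timed walk the vector of its arc counts followed by its total waiting time. Let $\mathcal C$ be the cone generated by these vectors and $(0,\dots,0,1)$. Without synchronization, $\theta\ge Q(w)$ holds exactly when $(x,\theta)\in\mathcal C$.

Starting every service of a walk as early as possible does not increase its total waiting time. We may therefore keep only walks that wait solely before first visits. The *pattern* of such a walk consists of two items:

- the order $j_1,\dots,j_s$ of its first visits;
- for each $i$, the set of arcs used between the first visits to $j_i$ and $j_{i+1}$, where $j_{s+1}$ is the depot.

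The number of patterns depends only on $n$. Fix a pattern that occurs. Introduce a multiplicity of at least one for each arc of each segment, and a nonnegative waiting time before each first visit. Impose flow conservation for a trail from $j_i$ to $j_{i+1}$ in segment $i$, the earliest start at each first visit, and return by $T$.

These constraints define a polytope. Its dimension and number of inequalities are bounded in terms of $n$, and its coefficients have $O(\log T)$ bits. Every walk with the pattern gives an integer point. Conversely, Euler's theorem turns every integer point into a walk. This walk respects all earliest starts, because segment $i$ revisits only customers among $j_1,\dots,j_i$.

The vector of a walk is an affine function of its integer point. By the cited result, $\mathcal C$ is generated by $(2+\log_2T)^{O_n(1)}$ vectors. Its dimension is $O(n^2)$, and each facet is determined by at most that many generators. It thus has $(2+\log_2T)^{O_n(1)}$ facets. Those that involve $\theta$ give an exact family. ∎

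### A.2. Proof of Lemma 1

Direct trips involve no waiting and end by $T$, so $0\in W$ and $Q(0)=0$.

Consider a routing with exactly one inner arc. If the arc is $p\to o$, its vehicle waits until $e_o$ and returns at $T$. Otherwise, the route either departs by slot $PH+\rho_K$ and lasts at most $P$ slots, or departs in slot 1 and lasts at most $\max\{P,PA+\rho_K\}$ slots. The other vehicle at the hub waits if necessary. Thus every unit vector is feasible.

There are at most $2N$ links, $4N$ entrances, $N$ pulses, and $3N$ exits. They have at most $29N$ inner arcs in total, each of value at most $\varepsilon\gamma=1/(30N)$. ∎

### A.3. Proof of Lemma 2

Extend each sequence by $z_j(H)=H-\sum_{t<H}z_j(t)$ and by zeros afterward. Every sequence now has sum $H$. Let $L_k(t)$ and $R_k(t)$ be the two sides of equation $k$, including the constant, and put

$$\sigma_k=\sum_{t<H}L_k(t)=\sum_{t<H}R_k(t).$$

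In the auxiliary network, send $z_j(t)$ units of each type through every term of $z_j$ at index $t$. A link adds its lag to the index, and each pulse supplies its volume at its index. For $H\le t\le H+A$, let the two entrances of equation $k$ supply

$$R_k(t)+\sigma_k[t=H]\ \text{ of type 1},\qquad L_k(t)+\sigma_k[t=H]\ \text{ of type 2}.$$

These supplies sum to $Hn_{2k}$ and $Hn_{1k}+b_k$. Every component therefore carries exactly its volume. The two types have equal flow at every station and index.

Multiply this flow by $\varepsilon$ and realize it by timed walks. A walk makes laps in its entrance until the required index, visits the hub in the slots $\Theta(i,t)$ along its path, and makes laps in its exit until it reaches $o$ in slot $e_o$. It never waits. Each lap arc carries at most $\varepsilon(H+A)(NH+1)=\varepsilon\gamma$. Fill the remainder of these arcs with walks $0\to p\to p'\to p\to0$.

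The inner arcs now carry exactly $w^*$. By Lemma 1, no customer has received weight more than one from any type. Complete each customer with direct trips. The hub needs the same amount of both types, in slot 1. This is a solution without waiting, so $Q(w^*)=0$. Convexity gives the claim for all $\lambda$. ∎

HPR restrict their slot sets by preprocessing. Each flow variable used above equals one in some feasible integer schedule with at most one inner arc and suitable departure times. Our lower bounds therefore survive any preprocessing that keeps all feasible integer schedules of their model.

### A.4. Proof of Lemma 3

We first record a property of the residues:

$$\text{if }\sum_i k_i\rho_i=0\text{ with integers }|k_i|\le K+1,\text{ then all }k_i=0.\tag{6}$$

Indeed, $\sum_ik_iB^i$ is then divisible by $B^{K+1}$ and smaller than it in absolute value, so it is zero. Since $|k_i|<B$, a highest nonzero term could not cancel.

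Take a solution of value zero at $\lambda w^*$. Decompose it into timed walks, and divide all weights by $\lambda\varepsilon$. No walk waits. We call entrances and pulses *sources*.

*Step 1: Parity isolates the relevant walks.* Call a walk a *signal* if it uses an arc $p\to o$. The horizon forces $o$ to start in the even slot $e_o$. All earlier services on the walk have even length, so a signal departs in an even slot. It therefore begins at the customer $p$ of a source and uses that source's arc into the hub.

A walk uses at most one source arc into the hub and at most one arc $p\to o$, each at most once. For each type, the total source volume equals the total exit volume. Hence the signals carry the entire volume of every source and every exit. Any other walk through the hub begins in slot 1, at the hub or at a link customer. It visits the hub only in odd slots.

*Step 2: A signal uses exactly the links of a path.* Define the *length* of a link from $i$ to $i'$ as $\rho_{i'}-\rho_i>0$. Consider a signal with source station $i$ and exit station $l$. Let $\Lambda\ge0$ be the total length of its links, counted with multiplicity.

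Its first and last hub slots are congruent to $\rho_i$ and $\rho_l$ modulo $P$. Thus $\Lambda\equiv\rho_l-\rho_i\pmod P$. Because $\rho_l-\rho_i<P$, we obtain

$$\Lambda\ge\rho_l-\rho_i.\tag{7}$$

Conservation of volume gives

$$\sum_{\text{links}}\text{volume}\cdot\text{length}=\sum_{\text{exits}}\text{volume}\cdot\rho-\sum_{\text{sources}}\text{volume}\cdot\rho,$$

where $\rho$ is the residue of the component's station. The left side is at least the weighted sum of $\Lambda$ over the signals. By Step 1, the right side equals the weighted sum of $\rho_l-\rho_i$. Hence (7) is an equality for every signal.

Each link has length at least $4B^{K+1}$, and $\rho_l-\rho_i<4KB^{K+1}$. A signal thus uses fewer than $K$ links. Apply (6) to the equation $\Lambda-\rho_l+\rho_i=0$. It shows that the link multiplicities form an integer flow of value one from $i$ to $l$, or the zero flow if $i=l$. The auxiliary network is acyclic, so this flow is a path.

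*Step 3: A signal uses these links in order.* Suppose that one does not. At its first deviation, it has followed its path to a station $i_0$ and then takes a later link from $i_1$ to $i_2$, where $i_0<i_1<i_2$. Both $i_0$ and $i_1$ have outgoing links, so both are terms. The signal returns to the hub in an even slot with residue

$$\rho_{i_0}-\rho_{i_1}+\rho_{i_2}\in(0,P).$$

By (2) and Step 1, a signal of the other type starts the hub in the same slot. The residue of this second signal is that of its source plus the lengths of some links of its own path. This sum lies in $(0,P)$. It has the form $\sum_ik_i\rho_i$, with $k_i\in\{-1,0,1\}$ and $k_i=0$ off that path.

By (6), the second path also contains $i_0$ and $i_1$. A path containing these two terms must leave $i_0$ by the link to $i_0+1$, because equations have no outgoing links. That link has only one type, which is a contradiction.

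*Step 4: The equations hold.* Every signal now follows a path of the auxiliary network and visits its stations in slots $\Theta(i,t)$ with $t\ge0$. Let $\zeta_i(t)$ be the weight that starts the hub in slot $\Theta(i,t)$. By (2), it is the same for both types.

If a station has an outgoing type $r$ link, it has no other such link and no type $r$ exit. If a term has an incoming type $r$ link, it has no other such link and no type $r$ source. Hence consecutive terms of one sequence have the same $\zeta$, which we take as the value of that sequence.

For $t<H$, the entrances of equation $k$ supply nothing. The type 1 weight at its station and index $t$ is therefore the left side of (4), and the type 2 weight is the right side. These weights are equal. ∎

### A.5. Proof of Lemma 4

The first equation gives $z_1(t)=4^{-t-1}$. Put $\xi(t)=4^{t+1}z_2(t)$ and $f(\xi)=\min\{2\xi,2-2\xi\}$. Nonnegativity of $z_2,\dots,z_5$ is equivalent to

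$$0\le\xi(0)\le\alpha,\qquad 0\le\xi(t)\le f(\xi(t-1))\quad(1\le t<H),\qquad \beta\le\sum_{t<H}4^{-t}\xi(t).$$

In particular, $\xi\le1$, and all five sequences have values in $[0,1]$.

Let $\widehat G_H(\alpha)$ be the maximum of the last sum under the first two conditions. Then $\widehat G_1(\alpha)=\alpha=G_1(\alpha)$, and

$$\widehat G_H(\alpha)=\max_{0\le\xi\le\alpha}\Big(\xi+\tfrac14\widehat G_{H-1}(f(\xi))\Big).$$

Assume $\widehat G_{H-1}=G_{H-1}$. The expression being maximized is linear between consecutive multiples of $2^{1-H}$. At these multiples, it equals $\xi+\xi(1-\xi)=\varphi(\xi)$. It is therefore $G_H(\xi)$, which is nondecreasing on $[0,1]$. Thus $\widehat G_H=G_H$. ∎

### A.6. Proof of Corollary 1

Give each station $i$ its own synchronized hub $h_i$. Attach its sources and exits to $h_i$, and let a link from $i$ to $i'$ have the arcs $h_i\to j\to h_{i'}$. Set $P=4$ and $\rho_i=4i$.

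The proofs of Lemmas 1 and 2 are unchanged. In the proof of Lemma 3, signals now follow paths automatically, so Steps 1 and 4 suffice. For system (5), the condition on the horizon is $T\ge4H+96$. Take $H=\lfloor T/4\rfloor-24$ and use the points $w^j$ from the proof of Theorem 2. ∎

### A.7. Proof of Theorem 3

Start with the instance for (5) with horizon $T_H=P(H+4)$. Model (1)–(3) has $O(H)$ columns. Each has at most four nonzero entries, all equal to $\pm1$. By Hadamard's inequality, all subdeterminants are at most $2^{O(H)}$ in absolute value. The entries of $w^j$ have a common denominator of size $2^{O(H)}$. Since $Q(w^j)>0$, Cramer's rule applied to an optimal basis gives $Q(w^j)\ge2^{-CH}$ for an absolute constant $C$.

Multiply all time data and the horizon by a positive integer $L$, and call the new function $Q_L$. We claim that $Q_L=LQ$. Stretching timed walks gives $Q_L\le LQ$.

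For the converse, take a solution of the stretched instance and an offset $s\in\{0,\dots,L-1\}$. Replace every time $t$ by $\lfloor(t+s)/L\rfloor$. This map is monotone, restores the original time data, and preserves synchronization. It therefore yields a solution of the original instance. Its average over $s$ is $t/L$, so the average waiting cost is divided by exactly $L$. This proves the claim.

Choose $L=2^{C'H}$, where the integer $C'=C'(\delta)$ is so large that $L^\delta>2^{CH}T_H$ for all $H\ge1$. With $T=LT_H$, we obtain $Q_L(w^j)>T^{1-\delta}$. The family must contain a cut that is positive at each $w^j$, and no cut is positive at two of them. It thus has at least $2^{H-1}$ members. The theorem follows because $T=2^{O_\delta(H)}$. ∎

### A.8. Proof of Theorem 4

The function $Q$ is a maximum of finitely many affine functions on $W$, and $Q(0)=0$. Hence

$$M(w^*)=Q(\lambda w^*)/\lambda\quad\text{for all sufficiently small }\lambda>0.\tag{8}$$

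By duality, this is also the largest value at $w^*$ of a dual solution of (1)–(3) that is optimal at $0$. Both $M(w^*)$ and $Q(w^*)$ are thus values of linear programs of at most exponential size. Both problems are therefore in EXPTIME.

For hardness, fix a deterministic one-tape machine that halts within $S=2^{\mathrm{poly}(k)}$ steps on inputs of length $k$. We may assume that it halts on its starting cell and then keeps its configuration. Write each configuration as a row of width $D=2S+k+4$, with the input starting at position $S+2$. The first and last cells of every row are blank.

Concatenate the rows into a sequence $c(0),c(1),\dots$, and let $c(t)$ be blank for $t<0$. As in the standard computation table, a cell records its symbol and, if the head is present, the state. There is a fixed rule $\psi$, which maps three blanks to a blank, such that

$$c(t)=\psi\big(c(t-D-1),\,c(t-D),\,c(t-D+1)\big)\qquad(t\ge D).$$

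For $t<D$, all three arguments are blank. Let $H-1=SD+S+2$, the index of the starting cell after $S$ steps.

Introduce a sequence $z_\sigma$ for each nonblank cell content $\sigma$, a sequence $z_\pi$ for each triple $\pi$ of cell contents, and three further sequences $\eta,\iota,\nu$. Impose

$$[t=0]=\eta(t),\qquad [t=0]+\iota(t-1)=\iota(t),\qquad \sum_\pi z_\pi(t)=\iota(t),$$

$$\sum_{\pi:\ \pi_j=\sigma}z_\pi(t)=z_\sigma(t-D-2+j)\qquad(j=1,2,3),$$

$$z_\sigma(t)=\sum_{\pi:\ \psi(\pi)=\sigma}z_\pi(t)+\sum_{0\le j<D:\ c(j)=\sigma}\eta(t-j),$$

$$[t=H-1]+\nu(t)=\sum_{\sigma\text{ accepting}}z_\sigma(t).$$

Induction on $t$ shows that every nonnegative solution has $z_\sigma(t)=[c(t)=\sigma]$. Indeed, the values $z_\pi(t)$ form a probability distribution. Its three marginals are concentrated on the correct earlier cells, so it is concentrated on the correct triple. The third line then gives the claim at $t$.

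The last equation can therefore hold only if the machine accepts. If it does accept, the indicators give a solution with values in $\{0,1\}$.

The system has $O(k+1)$ terms, and all numbers in Section 4.2 have polynomially many bits. Delete the sources of volume zero. Then $w^*$ is strictly positive, so it is an interior point of $W$ by Lemma 1. By Lemmas 2 and 3 and equation (8), both $Q(w^*)$ and $M(w^*)$ are zero if the machine accepts, and both are positive otherwise. ∎
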